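# Folded Sheets and Lower Bounds for Balanced-Cube Search on the Three-Dimensional Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Li showed that a balanced cube of an integer potential on $(\mathbb Z/n\mathbb Z)^3$ with second differences at most $K$ can be found in $O(\sqrt K\,n)$ deterministic queries, and asked for a lower bound. For $K\ge2$ and large $n$, we prove that every deterministic algorithm needs

$$\Omega\big(\min\{(Kn)^{3/4},\ \sqrt K\,n,\ n^2\}\big)$$

queries. The complexity is therefore $\Theta(\sqrt K\,n)$ throughout $n\le K\le n^2$, with no logarithmic loss, and $\Theta(n^2)$ for larger $K$. The same construction gives $\Omega(n^{3/4})$ for fixed $K\ge2$, and $\Omega(\varepsilon^{-3/4})$ for deterministic stationary-point search for 1-smooth functions on $\mathbb T^3$. These last two bounds do not match the linear upper bounds. The main difficulty is that a periodic adversary must hide saddles as well as extrema. We move them along folded two-dimensional sheets, and use a median filter to make the construction compatible with the lattice.

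## 1 Introduction

Where does a lower bound on a torus put its saddles? On a box, an adversary needs only one critical point. It hides a minimum at the end of a descending path and extends the path when the algorithm comes close. A Morse function on $\mathbb T^3$ has at least eight critical points, at least six of them saddles. Any one of them ends the search, so all must be kept out of reach.

We study this question in the model of Li, whose scale-adaptive Cut-and-Flow algorithm searches a periodic integer array with second differences at most $K$. It returns a *balanced cube*: a small cell on which the first differences take both weak signs in every coordinate. A separator of mesh $b$ costs $(n/b)^2$ queries, and descending below it costs $Kb^2$. At $b=n^{1/2}K^{-1/4}$ both costs equal $\sqrt K\,n$. We show that no deterministic algorithm improves on this balance when the curvature is large:

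$$T_{\rm BC}=\Theta(\sqrt K\,n)\qquad(n\le K\le n^2).\tag{1.1}$$

For $2\le K\le n$ we obtain the lower bound $\Omega((Kn)^{3/4})$.

An informal count explains the construction. A tube of width $b$ can have depth $Kb^2$, and hence length $Kb^2$ at unit slope. To match the algorithm, it must absorb one query per lattice step. A plain tube absorbs only one per $b$ steps. It must therefore open into rooms, inside which a much thinner path does the evading.

At a saddle we spend one direction on a steep transverse profile, so our rooms are two-dimensional. A sheet of side $q$ and thickness $b$ absorbs about $q$ queries. The next sheet must lie within distance $q$ and avoid those queries, but a random placement meets about $b$ of them. The remedy is this:

*fold the sheet so that any spoiled fold can be left out.*

An accordion with square cross-section has $\sqrt{q/b}$ folds, so $q\asymp b^3$ leaves folds to spare. The whole budget of $(n/b)^2$ queries puts, on average, $b^5/n$ points into such an accordion. This is at most $b$ exactly when $K\ge n$.

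The closest earlier lower bounds concern boxes and Euclidean space. Hidden descending paths go back to Llewellyn, Tovey, and Trick (1989) on graphs and to Vavasis (1993) for smooth functions; see also Bubeck and Mikulincer (2024) and Hollender and Zampetakis (2025). Ou, Paudice, and Wang (Theorem 2) show that the Cut-and-Flow exponent is optimal for deterministic search on $[0,1]^d$ when $d\ge4$, and prove $\widetilde\Omega(\varepsilon^{-(5-\sqrt{17})})$ when $d=3$. Sun and Bao prove tight bounds on boxes under a Lipschitz Hessian. Several ideas used here appear in these two papers: a smaller search inside each room, many reserved exits, and a route through ordered locations chosen after each batch of queries.

The box exponent $5-\sqrt{17}$ is larger than our smooth exponent $3/4$, but we know no way to transfer it to the torus. A fixed periodic extension of a box instance adds stationary points at known places, and even reflection makes the corners stationary. The $\Theta(n^2)$ bound of Chen and Deng (2008) concerns direction fields without a potential. To our knowledge, ours are the first lower bounds for balanced-cube search.

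A second difficulty comes from the lattice. When $K$ is large, a steep valley running obliquely to the axes can contain balanced cubes although it has no stationary point. We therefore build a function that increases along a whole cone of directions near every query. A weighted median turns this coordinate-free property into strict monotonicity along a coordinate axis. It loses only constants, which is why (1.1) has no logarithm.

Li's question for fixed $K$ is not settled: the answer lies between $n^{3/4}$ and $n$. Our lower bounds apply only to deterministic algorithms, and we do not treat $1\le K<2$.

**Organization.** Section 2 fixes the models and states the median lemma. Section 3 constructs the adversary and proves the theorems. Section 4 discusses consequences and remaining gaps. Appendix A proves the median lemma.

## 2 Oracles, cones, and medians

For $a:(\mathbb Z/n\mathbb Z)^3\to\mathbb Z$, put $\Delta_ra_v=a_v-a_{v-e_r}$. The promise is

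$$|a_v|\le An^2,\qquad|\Delta_r\Delta_{r'}a_v|\le K\quad\text{for all }v,r,r'.\tag{2.1}$$

A cell $v$ is *balanced* if, for each $r$, the differences $\Delta_ra_w$ with $w,w-e_r\in v-\{0,1,2,3\}^3$ include a nonpositive one and a nonnegative one. Following Li, $T_{\rm BC}(n;A,K)$ is the deterministic worst-case number of coefficient queries needed to find such a cell.

A function is *1-smooth* if its gradient is 1-Lipschitz. A *local query* at $p$ returns the germ of the function at $p$, and so all its derivatives. Constants $c,C$ are positive and absolute unless a dependence is stated.

The next definition does not require continuity.

**Definition 2.1 (Climbing).** Let $0<\theta\le1/2$. A function $f$ *$\theta$-climbs* on a ball $B$ if, for some unit vector $X$,

$$f(p+v)\ge f(p)+\theta\|v\|$$

whenever $p,p+v\in B$, $v\ne0$, and $\big\|v/\|v\|-X\big\|\le\theta$.

If $f$ climbs, so does $-f$. We write $D_Vf\ge\alpha$ on a ball if $f(p+\tau V)-f(p)\ge\alpha\tau$ whenever $\tau\ge0$ and both points lie in the ball. A basis $(X;Y,Z)$ is a *frame for $f$* on the ball if

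$$D_Xf\ge\tfrac14,\qquad D_Yf\ge-C,\qquad D_Zf\ge-C.$$

**Lemma 2.2 (Frames give cones).** *Consider a chart which, together with its inverse, has first and second derivatives bounded by $C$. Suppose that in this chart $f$ has a frame, taken from a fixed finite list, on a ball of radius $r\le1$. Then $f$ $\theta$-climbs on the Euclidean ball of radius $\theta r$ with the same center. Here $\theta$ depends only on $C$ and the list.*

*Proof.* Let $v=\alpha X+\beta Y+\gamma Z$ with $0\le\beta,\gamma\le\alpha/(16C)$. Three successive moves raise $f$ by at least $\alpha/8$. These vectors form a cone with nonempty interior. On a sufficiently small concentric ball, the intermediate points stay in the original ball, and the chart sends every Euclidean chord in a suitable narrower cone into this cone. $\square$

We will often blend two functions. Suppose that $G\le F$, that $0\le\chi\le1$, and that $\chi$ is nonincreasing along $V$. Then

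$$D_VF\ge\alpha,\ \ D_VG\ge\alpha\quad\Longrightarrow\quad D_V\big((1-\chi)F+\chi G\big)\ge\alpha.\tag{2.2}$$

Indeed, with primes marking values at the later point, the increment equals

$$(1-\chi')(F'-F)+\chi'(G'-G)+(\chi-\chi')(F-G).$$

**Lemma 2.3 (Median filter).** *For each $\theta$ and $\rho>0$ there is a translation-equivariant map $f\mapsto\mathcal Mf$, from bounded Borel functions on $\mathbb R^3$ to smooth functions, with the following properties.*

1. *The germ of $\mathcal Mf$ at $p$ depends only on $f|_{B(p,\rho)}$.*
2. *We have $\sup|\mathcal Mf|\le\sup|f|$. If $f$ is within $E$ of an affine function on $B(p,\rho)$, then $\|\nabla^2\mathcal Mf(p)\|\le C_\theta E/\rho^2$.*
3. *If $f$ $\theta$-climbs on $B(p,\rho)$, then some $e\in\{\pm e_1,\pm e_2,\pm e_3\}$ satisfies $\partial_e\mathcal Mf\ge\theta/2$ throughout $B(p,c_\theta\rho)$.*

The proof is in Appendix A.

## 3 Moving eight critical points

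### 3.1 The lower bounds

**Theorem 3.1 (Balanced cubes).** *There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$, $A\ge1$, and $K\ge2$,*

$$T_{\rm BC}(n;A,K)\ge c\min\{(Kn)^{3/4},\ \sqrt K\,n,\ n^2\}.$$

*If also $K\ge n$, then $T_{\rm BC}(n;A,K)=\Theta(\min\{\sqrt K\,n,\ n^2\})$, with absolute constants.*

**Theorem 3.2 (The smooth torus).** *For small $\varepsilon$, every deterministic algorithm that finds a point with $\|\nabla f\|\le\varepsilon$ for each 1-smooth $f:\mathbb T^3\to\mathbb R$ makes at least $c\,\varepsilon^{-3/4}$ local queries on some input.*

Both follow from one adversary.

**Proposition 3.3 (Two-scale adversary).** *There are absolute constants $b_0,c_1,C_1>0$ with the following property. Let $b\ge b_0$ and $m\ge1$ be integers, and put $N=mb^3$ and $S=10^5N$. For every deterministic algorithm making at most $c_1N^2$ local queries on $(\mathbb R/S\mathbb Z)^3$, there is a smooth $\varphi$ such that*

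$$|\varphi|\le C_1N^2/b,\qquad\|\nabla^2\varphi\|\le C_1N^2/b,$$

*and every point $p$ queried on input $\varphi$ has a signed coordinate vector $e$ with $\partial_e\varphi\ge c_1$ on $B(p,c_1/b)$.*

*Proof idea.* Start from a background with eight critical points. From each, grow a ribbon of constant width that repeatedly opens into a folded sheet. A trench of width about $1/b$ runs along the ribbon, and the function climbs everywhere except at the end of the trench. That end evades about $b^3$ queries in each sheet. A random choice then supplies a route to a fresh sheet. The total length is $O(N^2/b)$, which determines the curvature.

Throughout the construction, put

$$M=mb,\quad h=1/b,\quad L=1000b^2,\quad W=ML,\quad S=100W,\quad H=C_HN^2/b.$$

The constants $C_H$ and $b_0$ are taken sufficiently large.

### 3.2 A periodic background

For $p\in(\mathbb R/S\mathbb Z)^3$, let $\pi_r=\operatorname{dist}(p_r,S\mathbb Z)$ and

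$$F_0(p)=\sum_{r=1}^3\Big(\pi_r+H\mathbf 1[\pi_r>3]+30H\mathbf 1[\pi_r>S/4]+H\mathbf 1[\pi_r>S/2-3]\Big).$$

Call the points of $\{0,S/2\}^3$ *poles*. Consider a pole with at most one coordinate equal to $S/2$. Center coordinates $(x,y,z)$ at it, permuting but not reversing the axes. We can arrange that on the cube $|x|,|y|,|z|<S/4$, away from the jumps and up to an additive constant,

$$F_0=\sigma\psi(x)+\psi(y)+\psi(z),\qquad\psi(x)=|x|+H\mathbf 1[|x|>3],\quad\sigma\in\{\pm1\}.\tag{3.1}$$

At the other four poles the same holds for $-F_0$. We describe the construction at one pole and suppress the constant. It is carried out in all eight cubes, with the overall sign reversed in four of them.

The *arena* of the pole is $\{|x|,|y|<S/8,\ 10<z<S/4\}$. Different arenas are at least $S/8$ apart. In the arena, let $i=\min\{\lfloor z/L\rfloor,2M\}$, and let $j$ be the integer in $[1,2b]$ nearest to $\lfloor y/(mL)\rfloor$. Replace $F_0$ there by

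$$F_1=10H+10bS\,i+z+\begin{cases}-y,&i\text{ odd},\\ y+10(-1)^jx+3Sj,&i\text{ even}.\end{cases}\tag{3.2}$$

Since $bMS=O(N^2/b)$, a large $C_H$ gives $|F_1-10H|\le H$ and $|F_0|\le4H$ on the cube.

The resulting function is given piecewise by 11-Lipschitz formulas, separated by axis-parallel *walls*. It jumps upward when $i$ increases, and when $j$ increases with $i$ even. It also jumps upward on entering the arena through its bottom or sides, and on leaving through its top. Within distance one of any point, all walls normal to a given axis jump upward in the same direction.

Let $\xi\in\mathbb R^3$ have independent coordinates with a fixed smooth even density supported in $[-\frac1{10},\frac1{10}]$. Define the *background* $F(p)$ by taking the formula in force at $p+\xi$, evaluating it at $p$, and averaging over $\xi$. This smooths the walls and keeps the kinks of the absolute values.

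Suppose a direction crosses every nearby wall upward or is parallel to it. Then the slope of $F$ in that direction is at least the least slope of the nearby formulas, because this holds for each $\xi$.

**Lemma 3.4 (The background climbs).** *If $p$ is at distance at least $h$ from every pole, then $F$ has a frame of signed coordinate vectors on $B(p,h/100)$.*

*Proof.* Each axis has an orientation $e$ with $D_eF\ge-11$, so we need only one direction of slope at least one. Within distance one of an arena, its $z$-direction works. Elsewhere $F$ is a sum of functions of one coordinate. Each is monotone, with slope of magnitude at least one, on $[0,S/2]$ and on $[S/2,S]$. Some coordinate of $p$ is at distance at least $h/2$ from $\{0,S/2\}$, and we use that one. $\square$

We name some parts of the arena.

- *Storey* $i$, for $1\le i\le M$, is $(2i-1)L\le z<(2i+1)L$. Its lower half is the *return slab* and its upper half is the *working slab*.
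- *Unit* $j$ of a storey, for $1\le j\le b$, is the part of the working slab with $(2j-1)mL\le y<(2j+1)mL$. Its first half is the *return strip* and its second half is the *working strip*.
- A working strip is divided by $y$ into $m$ *rows* of width $L$. Its part $0\le x<W$ is divided by $x$ into $M$ *columns* of width $L$. A row and a column meet in a cubical *block*.

By (3.2), the slope of $F$ is at least one along $+z$ throughout the arena. The same holds along $+y$ in working slabs, $-y$ in return slabs, $+x$ in working strips, and $-x$ in return strips.

### 3.3 Rooms and routes

A *ribbon* is a surface that starts at the pole, alternates routes and rooms, and ends with a room. It carries a longitudinal coordinate $s$ and local transverse and normal coordinates $u$ and $t$.

**Rooms.** Use coordinates relative to a point called the *entrance*. The template of a room has three kinds of pieces:

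- the *shelves* $[0,60b^2]\times[-10,10b+10]\times\{100j\}$, for $0\le j<2b$;
- the two *sides* $[0,60b^2]\times\{y_0\}\times[0,200b]$, for $y_0\in\{-10,10b+10\}$;
- for each shelf $j$ and $1\le k\le b$, the *fin*
$$\{60b^2\le x\le160b^2,\ \ |y/\omega(x)-10k|\le3,\ \ z=100j\},$$
where $\omega$ is affine, $\omega(60b^2)=1$, and $\omega(160b^2)=b$.

Select $b$ shelves, including the lowest, and at least $b^2/2$ of their fins. In the $(y,z)$-plane, join consecutive selected shelves by smooth U-turns, alternately on the right and the left, starting on the right. Choose the turns within distance 50 of the sides, with curvature at most $1/20$ and uniformly bounded derivatives. This gives a curve $\Gamma(u)$, $-10\le u\le\ell$, parametrized by length, with $\Gamma(0)=0$ and $\ell\le11b^2$.

The room consists of the selected fins and the *sheet*

$$\{(x,\Gamma(u)):\ 0\le x\le60b^2,\ -1\le u\le\min(1+x,\ell-3)\}.$$

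In a room, $s-x$ is constant and $t$ is signed normal distance. The coordinates of a shelf extend to its fins.

Each selected fin carries $b$ *lanes* $y=(10k+ih)\omega(x)$, $1\le i\le b$. Continue them backward through the sheet, at constant $u$, to $x=12b^2$. There are at least $b^3/2$ lanes, and we order them by $u$. Their far endpoints, the *exits*, are at least one apart. The sheet also carries the $b^3$ *diagonals*

$$x=12b^2+ih+4u,\qquad0\le u\le\ell-5,\qquad1\le i\le b^3,$$

ordered by $i$. Every lane meets every diagonal. Lanes, diagonals, and the lateral edges of fins all have $|du/ds|\le1/4$.

**Routes.** Give each block coordinates $[0,1000]^3$, in units of $b^2$, and define its windows $I_x=[100,200]$ and $I_y=I_z=[400,500]$. A room in this block has its entrance in $\{300\}\times I_y\times I_z$, so its exits have abscissa 460.

A route leaves an exit along $+x$ until abscissa 500. It then goes straight to a point of $\{900\}\times I_y\times I_z$. After that it changes one coordinate at a time; "$x\to I$" means moving $x$ to a point of $I$.

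Primes denote the windows of the next block. Let $J_y$ be the middle third, in $y$, of the next block's return strip, and $J_z$ the middle third, in $z$, of its return slab. In arena coordinates, put $I_-=[-2W,-W]$ and $I_+=[4W,5W]$. We allow three positions for the next block.

| Next block | Successive moves |
|---|---|
| same unit, later column, same or later row | $x\to I_x'$; then $y\to I_y'$ if the row changes |
| same storey, later unit | $x\to I_+$, $y\to J_y$, $x\to I_-$, $y\to I_y'$ |
| later storey | $x\to I_+$, $y\to I_+$, $z\to J_z$, $y\to I_-$, $z\to I_z'$, $y\to J_y$, $x\to I_-$, $y\to I_y'$ |

Every route finishes along $+x$ at abscissa 300 of the next block, and its endpoint is the new entrance. The first route starts at $(0,0,-1)$, with $(s,u,t)=(z,y,x)$, and makes the last four moves of the third line.

Round each corner by a smooth convex planar arc within distance 500 of it, with curvature at most $1/100$ and uniformly bounded derivatives. Let $s$ be arc length, and carry the $u$- and $t$-directions by parallel transport. Between abscissae 250 and 260 of the new block, rotate them slowly so that they match the room. On a route the ribbon is $\{|u|\le1,\ t=0\}$.

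We use the coordinates $(s,u,t)$ when $(s,u)$ is within distance one of the ribbon and $|t|\le5$.

**Lemma 3.5 (Ribbon geometry).**

1. *The thickened ribbon is embedded. Its local charts and their inverses have uniformly bounded first and second derivatives.*
2. *The coordinate $s$ increases by $O(N)$ up to the first entrance and between consecutive entrances. Everywhere $s\le H/10$.*
3. *In rooms, $\partial_sF=10$ and $|\partial_uF|,|\partial_tF|\le2$. On routes, for $s>0$, we have $\partial_sF\ge1/2$. There $F$ is 11-Lipschitz in $u$ and in $t$, except across the walls $|t|=3$ next to the pole.*

*Proof.* Each move of a route has $F$-slope at least one. For the oblique move this follows from the gradient $(10,1,1)$ of a block. A tangent to a rounded corner is a nonnegative combination of the two adjacent directions, with coefficient sum at least one, so it has the same property.

Inside the arena, the center line crosses each wall at most once, upward and perpendicularly. Apart from these crossings it stays at least $b^2$ from the walls. Under parallel transport, $\partial_s$ is the unit tangent multiplied by at least $0.9$. The slow rotation changes the slope 10 by $O(b^{-2})$. In a room, $\partial_u$ and $\partial_t$ lie in the $(y,z)$-plane and have length at most $5/4$. This proves (3).

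For (1), temporarily replace each room by the segment from its entrance to the exit used. Between two walls, $F$ is affine with gradient norm below 11. Two points of the center line there are thus separated by at least $1/11$ of their distance along the line. Together with the description of wall crossings, this excludes self-contact of the routes. Within a working strip, $x$ is nondecreasing, so no other part of the ribbon in that strip enters the $x$-interval of a room. Shelves are at least 100 apart, and neighboring fins are at least 4 apart in $y$. The derivative bounds hold by construction.

For (2), a route has boundedly many moves, each of length $O(W)$. All rooms and routes between the first and last room of one unit have total length $O(W)$, because columns and rows are used in order. There are $Mb=N/b$ units, so the total length is $O(N^2/b)$. Now increase $C_H$. $\square$

### 3.4 The function carried by a ribbon

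A *trench* is a curve in the ribbon that starts at the pole and along which $s$ increases. It follows the center line of each route, then the line $u=0$ of the sheet, and then diagonals and lanes. It ends in the last sheet at a crossing of a lane and a diagonal, called the *head*.

Locally the trench is a graph $u=\tau(s)$, $0\le s\le s_*$, with $|\tau'|\le1/4$. It stays at distance at least one from the boundary of the ribbon. Extend $\tau$ by constants beyond its endpoints.

On the $k$th route, let $s_k$ be the value of $s$ ten units before the entrance, and draw the *chevron* $s=s_k+|u|$. Put $\bar s=0$ before the first chevron, and $\bar s=s_k$ from the $k$th chevron to the next. Define

$$P=\begin{cases}|s|+(|u|-s_+/2)_+,&s\le10,\\ s,&s\ge10,\end{cases}$$

$$g=\begin{cases}-s/2+|u-\tau(s)|,&0\le s\le s_*,\ \ |u-\tau(s)|<h,\\ P-\frac32\bar s,&\text{elsewhere}.\end{cases}\tag{3.3}$$

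Where the first formula for $g$ applies, it is at most the second. Near the pole this follows from $P\ge s/2+|u|$, and beyond a chevron from $s-\bar s\ge|u-\tau(s)|$. Thus $g$ jumps upward on leaving the trench sideways, and on crossing a chevron backward or outward. Lemma 3.5 gives

$$0\le P-g\le H,\qquad g=-s/2+O(N).\tag{3.4}$$

The chevrons are there to secure the second estimate.

Let $\Theta(s,u)$ be the indicator of the ribbon averaged over shifts by $(\xi_1,\xi_2)$. Put

$$\lambda(t)=\Pr(|t+\xi_1|>3),\qquad\chi=\Theta(s,u)\Pr(|t+\xi_1|<4),$$

and set

$$G=\sigma\big(|t|+H\lambda(t)\big)+(1-\lambda(t))g+\lambda(t)P,\qquad f=(1-\chi)F+\chi G.\tag{3.5}$$

Outside the eight thickened ribbons, $f=F$. When $\sigma=-1$, the layer $|t|<3$ is a ridge between two valleys, and the head plays the role of a saddle.

We have $G\le F$ on the support of $\chi$. For $s\le11$ this follows from (3.1), $F_1\ge F_0$, and $g\le P\le|s|+|u|$. For larger $s$ we have $G\le2H$ and $F\ge9H$. For $s\le0$ we have $G=F$, and so $f=F$.

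Say that a point *touches* a subset of the ribbon if it has ribbon coordinates with $|t|\le4$ and with $(s,u)$ within $3h$ of that subset.

**Lemma 3.6 (Only the heads can be stationary).** *There is an absolute $\theta>0$ such that, with $\rho=\theta h/100$, the following hold.*

1. *If $p$ touches no head, then $f$ $\theta$-climbs on $B(p,\rho)$.*
2. *We have $|f|\le CH$. On every ball of radius $\rho$, the function $f$ is within $CHh^2$ of an affine function.*

*Proof.* Away from the support of $\chi$, part (1) follows from Lemmas 3.4 and 2.2. Otherwise write $p=(s,u,t)$. It suffices to find a frame on the coordinate ball of radius $h/100$ about $p$. Put

$$Z=\begin{cases}\sigma\operatorname{sgn}(t)\,e_t,&|t|<3.5,\\ \operatorname{sgn}(t)\,e_t,&|t|\ge3.5,\end{cases}$$

with either sign at $t=0$. In the first case $\chi$ is constant in $t$ on the ball. Where $t$ keeps its sign, (3.4) gives

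$$\partial_ZG=1+|\lambda'|\big(H+\sigma(P-g)\big)\ge1.\tag{3.6}$$

Near $t=0$ the function $G$ is 1-Lipschitz in $t$, and the walls $|t|=3$ of $F$ rise along $Z$. In the second case $F$ and $G$ are uniformly Lipschitz in $t$, and $\chi$ is nonincreasing along $Z$. By (2.2), $D_Zf\ge-C$ in both cases.

Call $p$ *near the trench* if $|t|<3.5$, $-h\le s\le s_*+h$, and $|u-\tau(s)|\le2h$. Then $f=G$ on the ball. Also $s<s_*-h$, since $p$ does not touch the head.

*Case 1: near the trench, with $|u-\tau(s)|\le h/2$.* On the ball, $g$ is uniformly Lipschitz and $D_{-e_s}g\ge1/4$. If $|t|\le1$, then $\lambda=0$ and $(-e_s;e_u,Z)$ is a frame. Otherwise (3.6) gives the frame $(Z;e_s,e_u)$.

*Case 2: near the trench, with $|u-\tau(s)|>h/2$.* Let $Y=\operatorname{sgn}(u-\tau(s))e_u$ and $X=e_s+2Y$. Both directions cross the edge of the trench, and any chevron, only with upward jumps. Along $X$, the function $P$ and both formulas in (3.3) have slope at least one. Along $Y$ they are nondecreasing. So $(X;Y,Z)$ is a frame.

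In the remaining cases, either $\lambda=1$ on the ball or the ball misses the trench strip. We may therefore replace $g$ by $P-\frac32\bar s$.

*Case 3: $s\le h$.* If $s<-h$, then $f=F$ and Lemma 3.4 applies. If $|s|\le h$, then on the ball

$$f=|s|+|u|+\sigma\big(|t|+H\lambda(t)\big)-\chi\min\{|u|,s_+/2\}.$$

For $|u|>2h$, the minimum equals $s_+/2$, and $(\operatorname{sgn}(u)e_u;e_s,Z)$ is a frame. Otherwise $|t|\ge3.5$. The last term has $t$-derivative $O(h)$, so $(\sigma\operatorname{sgn}(t)e_t;e_s,e_u)$ is a frame.

*Case 4: on a route, with $s>h$ and more than 20 from every room.* Here $\bar s$ is constant and $\chi$ does not depend on $s$. Both $F$ and $G$ have $s$-slope at least $1/2$, and both are uniformly Lipschitz in $u$. By (2.2), $(e_s;\operatorname{sgn}(u)e_u,Z)$ is a frame.

*Case 5: in a room or within 20 of one.* The room bounds of Lemma 3.5(3) hold here. Oppositely facing lateral edges of the ribbon are more than one apart. They have slope at most one, and all other edges here face forward.

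Hence, in the square of half-side $1/5$ about $(s,u)$, the ribbon has the form $\{\pm u\le\beta(s)\}$ with $\beta(s)-s$ nonincreasing. Infinite values of $\beta$ are allowed. Near a chevron we may take the sign to be $\operatorname{sgn}(u)$.

Put $Y=\pm e_u$ and $X=e_s+2Y$. Then $\chi$ is nonincreasing along $X$ and $Y$. If a chevron affects $G$ on the ball, then $|u|>2h$, and both directions cross it with an upward jump. Thus $D_XG\ge1$ and $D_YG\ge0$, while $D_XF\ge6$ and $D_YF\ge-2$. By (2.2), $(X;Y,Z)$ is a frame. This proves (1).

For (2), fix a ball of radius $\rho$. By (3.4), each of $g$, $P$, $|t|$, and the background formulas equals a constant of size $O(H)$ plus an error $O(N)$ there. In (3.5) they are combined using boundedly many smooth weights with bounded second derivatives. Taylor expansion of the weights leaves an error $O(Hh^2+N)$. Finally, $N\le N^2/b^3\le Hh^2$. $\square$

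### 3.5 The adversary

Let $q=\lfloor\delta b^3\rfloor$, where $\delta$ is a small absolute constant. Divide the queries into *stages* of $q$ queries. Each pole runs the following strategy on all queries, and uses one room per stage.

Put a *mark* at every query, with multiplicity. At the end of a stage, put $q$ further marks in the current block. A region is *open* if it contains fewer marks than its threshold.

| Region | column | row | unit | storey |
|---|---|---|---|---|
| Threshold | $q$ | $qb$ | $qM$ | $qMb$ |

Suppose there are fewer than $qM^2b$ marks in total. By averaging, some storey is open, every open storey has an open unit, and every open unit has an open row and an open column.

At the start of each stage, take the first open storey, its first open unit, and that unit's first open row and column. They determine the new block. A closed region stays closed, and the extra marks close the old column. So the new block is in one of the three positions allowed in Section 3.3. Each of the four regions that determined the old block has gained at most $2q$ marks, so it holds fewer than three times its threshold.

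Call a set *clear* if it is more than 1000 from every mark.

**Lemma 3.7 (A fresh room).** *Let $\delta$ be sufficiently small, and suppose there are fewer than $qM^2b$ marks. Given at least $b^3/4$ exits of the old room, there is a clear polygonal route from one of them to a room in the new block whose sides, selected shelves, and selected fins are all clear.*

*Proof.* Choose the exit uniformly from the given set. Choose every later coordinate of the route uniformly in its prescribed interval, independently.

The first two segments stay well inside the old block, which has fewer than $3q$ marks. At a given abscissa their position is $(1-\alpha)U+\alpha V$, where $U$ is the $(y,z)$-position of the exit, $V$ is uniform in $I_y\times I_z$, and $\alpha\in[0,1]$ is deterministic. Condition on $V$ if $\alpha\le1/2$, and on $U$ otherwise. Since exits are at least one apart, the position falls in a given disc of constant radius with probability $O(b^{-3})$. The segments have bounded slope, so they are clear with probability $1-O(\delta)$.

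During each later move, the two fixed coordinates are uniform on a rectangle. One mark spoils the move with probability at most $C$ divided by the area of that rectangle.

| Move | Order of the area | Relevant marks |
|---|---|---|
| $x$, along the old or new row | $b^4$ | $<3qb$ |
| $y$, along the new column | $b^4$ | $<q$ |
| $x$, along the new return strip | $Mb^3$ | $<qM$ |
| $y$, with $x\in I_\pm$, in the old or new storey | $Mb^4$ | $<3qMb$ |
| $z$, with $x,y\in I_\pm$ | $M^2b^4$ | $<qM^2b$ |

In every line the failure probability is $O(\delta)$.

The new entrance is uniform on a square of area $10^4b^4$. At any fixed abscissa, the 1000-neighborhood of a shelf, side, or fin has a cross-section of area $O(b)$. The new block has fewer than $q$ marks. Each template piece therefore fails to be clear with probability $O(qb/b^4)=O(\delta)$.

By Markov's inequality, with probability $1-O(\delta)$ both sides and the lowest shelf are clear, at least $b$ shelves are clear, and at most $b^2/2$ fins are not clear. Select $b$ clear shelves including the lowest, together with all their clear fins. For small $\delta$, the route and the room succeed simultaneously with positive probability. $\square$

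*Proof of Proposition 3.3.* Allow fewer than $qM^2b/2$ queries. This is at least a constant multiple of $N^2$, and it keeps the number of marks below $qM^2b$. Build the first route and room before any query is made. Answer each query using $\mathcal Mf$, where $f$ is the current function (3.5) and $\theta,\rho$ come from Lemma 3.6.

*Within a stage.* A lane or diagonal of the current room is *free* if no query touches it. All are free when the stage begins, because the room is clear. Distinct lanes are at least $ch$ apart, and so are distinct diagonals. A query therefore touches $O(1)$ of them. For small $\delta$, at least $b^3/4$ of each remain free throughout the stage.

Keep the head at the crossing of the first free lane and the first free diagonal. When a query arrives, first update the free sets. Extend the trench along the old lane to the new first free diagonal, and along that diagonal to the new first free lane. Then answer the query.

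The coordinate $s$ increases along both segments, and no earlier query touches either. The extension changes $f$ only where $|t|\le3.1$ and $(s,u)$ is within $h$ of these segments. So $f$ is unchanged on $B(p,\rho)$ for every earlier query $p$. The present query does not touch the new head, which lies on a free lane.

*Between stages.* Apply Lemma 3.7 to the exits of the free lanes. Extend the trench along the current diagonal to the chosen lane, and along that lane to its exit. Attach the new route and room, and continue the trench to the first crossing in the new room. In the old room this uses only free curves. All other changes occur within distance 600 of clear sets. Again no ball $B(p,\rho)$ about an earlier query is affected.

*Conclusion.* Let $\varphi=\mathcal Mf$ for the final $f$. By Lemma 2.3(1), it agrees with every answer. No query touches any of the eight final heads. Lemmas 3.6 and 2.3 give the required coordinate derivative near every query, together with $|\varphi|\le CH$ and $\|\nabla^2\varphi\|\le CHh^2/\rho^2=O(H)$. $\square$

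### 3.6 Sampling and rescaling

*Proof of Theorem 3.1.* Suppose that, for a sufficiently small absolute $c_2$,

$$Nb\le c_2n,\qquad N^3/b\le c_2Kn.\tag{3.7}$$

Let $\eta=S/n$. To a function $\varphi$ obeying the bounds of Proposition 3.3, associate the periodic array

$$a_v=\left\lfloor\frac{\varphi(\eta v)}{c_1\eta}\right\rfloor.$$

Its amplitude is $O(Nn/b)\le n^2$. Before rounding, its second differences have magnitude at most

$$CN^3/(bn)\le K/3\le\lfloor K\rfloor-1.$$

Rounding changes a second difference by strictly less than two. The result is an integer, so (2.1) holds.

Suppose a balanced-cube algorithm uses at most $c_1N^2-1$ queries. Simulate it with local queries, and add one query at $\eta v$, where $v$ is its output. Apply Proposition 3.3. By (3.7), the stencil of $v$ lies in $B(\eta v,c_1/b)$. In one signed coordinate direction, every unrounded difference on the stencil is at least one, and the same is true after rounding. So $v$ is not balanced. Hence $T_{\rm BC}\ge c_1N^2-1$.

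It remains to choose $b$ and $m$. Let $c_3$ be a small constant and $n$ large.

If $K\le n$, take $m=1$ and $b=\lfloor c_3(Kn)^{1/8}\rfloor$. Then $Nb=b^4$ and $N^3/b=b^8$ satisfy (3.7), and $N^2\asymp(Kn)^{3/4}$.

If $n\le K\le n^2$, put $w=n^{1/2}K^{-1/4}\in[1,n^{1/4}]$, and take

$$b=\max\{b_0,\lfloor c_3w\rfloor\},\qquad m=\left\lfloor\frac{c_3n}{wb^3}\right\rfloor.$$

Since $n/w\ge\max\{w^3,n^{3/4}\}$, we have $m\ge1$. Also $c_3w/2\le b\le b_0w$, so

$$Nb\le c_3b_0n,\qquad N^3/b\le2c_3^2n^3/w^4=2c_3^2Kn.$$

Thus (3.7) holds, and $N^2\asymp(n/w)^2=\sqrt K\,n$. The case $K>n^2$ follows by monotonicity in $K$.

For the upper bounds, Li's Theorem 3.5 states that $T_{\rm BC}(n;A,K)\le C\sqrt K\,n+C$ for all $n\ge4$, $A>0$, and $K\ge1$. With mesh one at every scale, the same algorithm reads each separator completely and needs one descent move per cut. That costs $O(n^2)$ for every $K$. Finally, $(Kn)^{3/4}\ge\sqrt K\,n$ when $K\ge n$. $\square$

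*Proof of Theorem 3.2.* Take $m=1$ and $\Lambda=C_1N^2/b$. The function $x\mapsto\varphi(Sx)/(\Lambda S^2)$ is 1-smooth on $\mathbb T^3$. At every queried point its gradient has norm at least $c_1/(\Lambda S)=c\,b^{-8}$. Choose $b\asymp\varepsilon^{-1/8}$ so that this exceeds $\varepsilon$, and count the output as one more query. The algorithm needs at least $c_1b^6-1=\Omega(\varepsilon^{-3/4})$ queries. $\square$

## 4 What the fold count reveals

Table 1 collects the deterministic bounds.

**Table 1.** Balanced-cube search for $A\ge1$ and large $n$, up to absolute constants.

| Curvature | Lower bound | Upper bound |
|---|---|---|
| $2\le K\le n$ | $(Kn)^{3/4}$ | $\sqrt K\,n$ |
| $n\le K\le n^2$ | $\sqrt K\,n$ | $\sqrt K\,n$ |
| $K\ge n^2$ | $n^2$ | $n^2$ |

Neither exponent of $K^{1/2}n$ can be lowered on its own in a deterministic bound valid for all $K$. Moreover, Li's algorithm finds a weak local minimum, which is more than the problem requires. Theorem 3.1 shows that for $K\ge n$, permission to stop at a saddle or a maximum saves only a constant factor.

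Determinism matters. The method of Aldous (1983) samples $k$ vertices and descends from the lowest. The expected number of strictly lower vertices is at most $n^3/(k+1)$. Taking $k\asymp n^{3/2}$ finds a weak local minimum, and hence a balanced cube, in $O(n^{3/2})$ expected queries. By Theorem 3.1, randomization therefore saves a factor $\Omega(\sqrt{K/n})$ throughout $n\le K\le n^2$.

Two questions remain.

1. **Is $\sqrt K\,n$ optimal below $K=n$?** The condition $N\ge b^3$ marks the point at which our accordion runs out of spare folds. We do not show that it is a threshold for the problem itself.

2. **Are saddles easier to find than minima in three dimensions?** A minimum can evade queries in a three-dimensional room, whereas our saddles move in sheets. If this restriction is unavoidable, stationary-point search on the torus may be polynomially cheaper than on the cube.

## A The median filter

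We prove Lemma 2.3. The filter is the classical weighted median. It applies the convolve-and-threshold step of Merriman, Bence, and Osher (1994) to every superlevel set. The point of the proof is that nested smooth sets have nearly parallel boundaries wherever those boundaries are close.

Rescale space and values by the same factor so that $\rho=4$, and translate so that $p=0$. Fix a smooth radial probability density $\kappa$ that is positive exactly on the open unit ball. Define

$$U_\alpha(x)=\int\kappa(y-x)\mathbf 1[f(y)\ge\alpha]\,dy,\qquad\mu(x)=\sup\{\alpha:U_\alpha(x)\ge\tfrac12\}.$$

The first and second derivatives of $U_\alpha$ are bounded by absolute constants. Since $U_\alpha(x)$ is nonincreasing and left-continuous in $\alpha$,

$$\mu(x)\ge\alpha\iff U_\alpha(x)\ge\tfrac12.\tag{A.1}$$

In particular, $\mu$ is Borel. Let $\mathcal Mf$ be the convolution of $\mu$ with $\kappa$ rescaled to radius $\gamma$. The small number $\gamma$ will depend only on $\theta$.

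Part (1) is immediate. The map $f\mapsto\mu$ is local and monotone, and it fixes affine functions. So $\sup|\mu|\le\sup|f|$. Likewise, if $f$ is within $E$ of an affine function on $B(0,4)$, then $\mu$ is within $E$ of it on $B(0,3)$. Differentiating the last convolution twice proves (2).

For (3), suppose that $f$ $\theta$-climbs on $B(0,4)$ with axis $X$. Monotonicity of the median gives

$$D_X\mu\ge\theta\quad\text{on }B(0,3).\tag{A.2}$$

The level sets of $f$ in $B(0,4)$ have measure zero, because $f$ strictly increases along $X$. Hence $U_{\mu(x)}(x)=1/2$ for $\|x\|\le1$. Put $\alpha_0=\mu(0)$ and $\nu=\nabla U_{\alpha_0}(0)$.

We first bound $\nu$ from below. Use coordinates $(y',y_3)$ with third axis $X$. Add the cone of Definition 2.1 to the set $\{f\ge\alpha_0\}\cap B(0,4)$. By climbing, this adds no point of $B(0,4)$. Up to a null set, the sum is the epigraph of a $C_\theta$-Lipschitz function $\zeta$. Therefore

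$$\langle\nu,X\rangle=\int\kappa(y',\zeta(y'))\,dy'.$$

Fix $r_0<1$ such that $B(0,r_0)$ has $\kappa$-mass greater than $1/2$. Since $U_{\alpha_0}(0)=1/2$, the graph of $\zeta$ meets this ball. The Lipschitz bound and the positivity of $\kappa$ now give $\|\nu\|\ge c_\theta$.

Next let $\|x\|\le2\gamma$ and $\alpha=\mu(x)$. Superlevel sets are nested, so $R=U_\alpha-U_{\alpha_0}$ has one sign on $\mathbb R^3$. Its Hessian is bounded, and

$$|R(0)|=|U_\alpha(0)-U_\alpha(x)|\le C\gamma.$$

A nonnegative function with Hessian norm at most $C$ satisfies $\|\nabla R\|^2\le2CR$, as one sees by taking one gradient step. This is the inequality of Glaeser (1963). Applying it to $\pm R$ gives

$$\|\nabla U_\alpha-\nu\|\le C\sqrt\gamma\quad\text{on }B(0,3\gamma).\tag{A.3}$$

Choose a signed coordinate vector $e$, in the original coordinates, with $\langle e,\nu\rangle\ge\|\nu\|/\sqrt3$. Put $Y=e-X/2$. Then

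$$\langle Y,\nu\rangle\ge\big(\tfrac1{\sqrt3}-\tfrac12\big)c_\theta>0.$$

For small $\gamma$, (A.3) shows that $U_\alpha$ increases along $Y$ on $B(0,3\gamma)$. By (A.1), $\mu(x+\tau Y)\ge\mu(x)$ for $0\le\tau\le\gamma/2$. Combining this with (A.2),

$$\mu(x+\tau e)\ge\mu(x)+\theta\tau/2\qquad(\|x\|\le2\gamma,\ 0\le\tau\le\gamma/2).$$

After convolution, $\partial_e\mathcal Mf\ge\theta/2$ on $B(0,\gamma)$. $\square$
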